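\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\def\mc{\mathcal}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Negative Imaginary State Feedback Equivalence and Robust Stabilization for a Class of Nonlinear Systems without a Relative Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives necessary and sufficient conditions for stabilizing a smooth input-affine plant against an unmeasured negative imaginary (NI) uncertainty that has bounded DC gain and enters through the input channel. The linearization at the origin is assumed to be controllable with no zeros on the imaginary axis. The decoupling matrix is assumed to obey a sector condition, which is automatic for single-input plants. No relative degree, constant rank or normal form is assumed. Three properties are shown to be equivalent: smooth static state feedback can make the plant NI for small states and inputs; some smooth dynamic state feedback exponentially stabilizes the nominal plant and gives local stability uniformly over linear strictly NI uncertainties; the linearization is minimum phase and two explicit high-frequency conditions hold. If such a plant is also asymptotically controllable, a controller that switches finitely often stabilizes it globally against nonlinear NI uncertainties with any given gain bound, whatever the zero dynamics do away from the origin. Convergence requires the uncertainty to settle, as every linear strictly NI system does.
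\end{abstract}

\begin{IEEEkeywords}
Negative imaginary systems, nonlinear systems, feedback equivalence, robust stabilization, converse theorems.
\end{IEEEkeywords}

\section{INTRODUCTION}
Negative imaginary (NI) systems theory \cite{LP08,PL10,XPL10} describes structures with colocated force actuators and position sensors. In this theory an unmodelled flexible structure is specified by a bound on its DC gain, however many modes it has and however lightly they are damped. The nonlinear version of the theory uses a dissipation inequality in which the supply rate is the input times the derivative of the output \cite{Angeli,GMP18,GP22}.

A plant that is not NI may become so under state feedback. Byrnes, Isidori and Willems \cite{BIW} answered the corresponding question for passivity under a constant rank hypothesis, and used the answer to stabilize minimum phase systems globally. Shi, Petersen and Vladimirov \cite{SPV21} solved the NI problem for linear systems of relative degree one or two with no zero at the origin. They applied the result to plants with a strictly negative imaginary (SNI) uncertainty and proposed the nonlinear problem. Mixed relative degrees were treated in \cite{SPV21b}.

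Two later papers deal with nonlinear plants. Sufficient conditions are given in \cite{SPV22a} for plants with a normal form of relative degree at most two. Global stabilization there requires input-to-state stable internal dynamics, and the robust control law feeds back the output of the uncertainty. Necessary and sufficient conditions for NI feedback equivalence are given in \cite{SPV22b} for normal forms with internal dynamics $\dot z=A_{11}z+p(y)$. In the converse direction, a stable linear system must be NI if it is stable with every SNI system of bounded DC gain \cite[Theorem 8]{KZL}. Related converse results for passivity appear in \cite{CH88,KvdS}. These results do not say which nonlinear plants can be stabilized against an unmeasured NI uncertainty, or whether anything is lost by trying to make the plant NI.

In this paper, we answer both questions for uncertainties that enter through the input channel, under two local assumptions. First, the linearization at the origin is controllable and has no zeros on the imaginary axis. Second, the decoupling matrix $L_gh$ is dominated by its symmetric part. The second assumption holds for every single-input plant, and it allows $L_gh$ to change rank and sign.

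Theorem \ref{thm:main} gives an explicit test for making the plant NI for small states and inputs. It also shows that the test is necessary for local stability that is uniform over \emph{linear} SNI uncertainties, under any smooth finite-dimensional controller that exponentially stabilizes the nominal plant. When the test is passed, a static feedback gives the same property for \emph{nonlinear} NI uncertainties with any prescribed gain bound. Theorem \ref{thm:global} shows that, if the controller may switch when the initial data are large, global stabilization requires only one more property: asymptotic controllability of the nominal plant. Thus no global normal form or global minimum phase condition is needed. On the other hand, the test cannot be read from linearizations. We give two plants with the same linearization at every equilibrium, of which only one passes it.

Section \ref{sec:pre} defines the uncertainty classes. Section \ref{sec:local} states the test, proves its sufficiency and necessity, and collects the results in Theorem \ref{thm:main}. Section \ref{sec:global} treats global stabilization. Section \ref{sec:ex} contains the example, and Section \ref{sec:con} lists the cases that remain open.

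\textbf{Notation}: $|\cdot|$ is the Euclidean norm or the induced matrix norm. $\Re$, $\Im$, $(\cdot)^T$ and $(\cdot)^*$ are the real part, imaginary part, transpose and conjugate transpose. Smooth means $C^\infty$. $Dh$ is the Jacobian of $h$, and $L_gh=(Dh)g$. The letter $c$ stands for positive constants that may change from line to line. A motion is a solution on some time interval, and bounds on it refer to that interval. Statements about convergence refer to motions defined for all $t\geq0$.

\section{PRELIMINARIES}\label{sec:pre}
\begin{definition}[SNI Systems \cite{XPL10}]
A square, proper, real-rational transfer matrix $\Delta(s)$ is SNI if all its poles lie in $\Re s<0$ and $j[\Delta(j\omega)-\Delta(j\omega)^*]>0$ for all $\omega>0$.
\end{definition}

\begin{lemma}[NI Lemma \cite{XPL10}]\label{lem:NI}
A minimal realization $(A_\Delta,B_\Delta,C_\Delta,D_\Delta)$ of an SNI transfer matrix has $D_\Delta=D_\Delta^T$, and there is $Y=Y^T>0$ with
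\begin{equation}\label{eq:NIlemma}
A_\Delta Y+YA_\Delta^T\leq0,\qquad B_\Delta+A_\Delta YC_\Delta^T=0.
\end{equation}
\end{lemma}

An uncertainty has input $y\in\mathbb R^p$, output $w\in\mathbb R^p$ and a stored energy $E$. The first class below is the one used in \cite{SPV21}, with its energy made explicit.

\begin{definition}[Linear Uncertainties]
For $\gamma>0$, a member of $\mc L_\gamma$ is a realization of an SNI transfer matrix $\Delta$, with $A_\Delta$ Hurwitz, $D_\Delta=D_\Delta^T\geq0$ and $\Delta(0)\leq\gamma I$, together with a solution $Y>0$ of (\ref{eq:NIlemma}). Its energy is $E=\frac12x_\Delta^TY^{-1}x_\Delta+\frac12y^TD_\Delta y$, where $x_\Delta$ is its state.
\end{definition}

\begin{definition}[Nonlinear Uncertainties]
A system belongs to $\mc U_\gamma$ if, whenever $y$ is locally absolutely continuous, so are $w$ and $E$, and
\begin{equation}\label{eq:U}
\dot E\leq y^T\dot w,\qquad |w|^2\leq2\gamma E.
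\end{equation}
It \emph{settles} if $\limsup_{t\to\infty}(|w|-\gamma|y|)\leq0$ along every motion with $y$ and $E$ bounded and $\dot y\in L_2$.
\end{definition}

Members of $\mc U_\gamma$ may be nonlinear, time-varying or infinite-dimensional.

\begin{lemma}\label{lem:incl}
Every member of $\mc L_\gamma$ belongs to $\mc U_\gamma$ and settles.
\end{lemma}
\begin{proof}
Let $r=x_\Delta-YC_\Delta^Ty$. Then $\dot x_\Delta=A_\Delta r$ and $\dot E-y^T\dot w=r^TY^{-1}A_\Delta r\leq0$. Since $\Delta(0)=C_\Delta YC_\Delta^T+D_\Delta$, the Cauchy--Schwarz inequality gives $(v^Tw)^2\leq2E\,v^T\Delta(0)v$ for every $v$. This proves (\ref{eq:U}). If $\dot y\in L_2$, then $\dot r=A_\Delta r-YC_\Delta^T\dot y$ gives $r\to0$, so $w-\Delta(0)y=C_\Delta r\to0$.
\end{proof}

The next lemma concerns the usual Lyapunov function of an NI loop \cite{GMP18,SPV22b}.

\begin{lemma}\label{lem:W}
Suppose (\ref{eq:U}) holds and $V\geq\gamma|y|^2$. Then $W=V+E-y^Tw$ satisfies
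\[
\tfrac14(V+E)\leq W\leq2(V+E),\qquad |w|^2\leq8\gamma W,\qquad \dot W\leq\dot V-w^T\dot y.
\]
\end{lemma}
\begin{proof}
Use (\ref{eq:U}) and $|y^Tw|\leq\sqrt{2VE}\leq(V+E)/\sqrt2$.
\end{proof}

\begin{lemma}[Glaeser's Inequality \cite{Glaeser}]\label{lem:Gl}
If $\psi\geq0$ is of class $C^2$ on a closed ball, then $|D\psi|^2\leq c\psi$ on the concentric ball of half the radius. The constant depends only on the radius and on the $C^2$ norm of $\psi$.
\end{lemma}

\section{STATE FEEDBACK EQUIVALENCE TO A NONLINEAR NEGATIVE IMAGINARY SYSTEM}\label{sec:local}
Consider the plant
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)(u+w),\qquad y=h(x),
\end{equation}
where $x\in\mathbb R^n$ and $u,w,y\in\mathbb R^p$. The maps $f,g,h$ are smooth, with $f(0)=0$ and $h(0)=0$. The controller measures $x$ but not $w$.

\begin{definition}[Local NI Feedback Equivalence]\label{def:equiv}
The plant (\ref{eq:plant}) is locally state feedback equivalent to an NI system if there are a smooth feedback $u=\alpha(x)$ with $\alpha(0)=0$ and a positive definite $C^1$ function $V$ near the origin such that $\dot V\leq w^T\dot y$ for all $(x,w)$ near $(0,0)$.
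\end{definition}

As in \cite{SPV22b}, the new input $w$ is not rescaled, since the controller has no access to it. The inequality is required only for small inputs. Lemma \ref{lem:fb} below provides it up to any prescribed input amplitude.

\begin{definition}[Uniform Stabilization]\label{def:unif}
A controller $\dot x_c=f_c(x,x_c)$, $u=h_c(x,x_c)$ of finite order, possibly zero, is \emph{regular} if $f_c$ and $h_c$ are smooth and vanish at the origin, and the origin of the loop with $w=0$ is locally exponentially stable. It is \emph{uniformly stabilizing} over a class of uncertainties if for every $\varepsilon>0$ there is $\delta>0$, the same for the whole class, such that every motion with $|x|^2+|x_c|^2+E\leq\delta$ at $t=0$ has $|x|^2+|x_c|^2+E\leq\varepsilon$ thereafter.
\end{definition}

Without uniformity, the set of initial data for which anything is guaranteed could shrink to a point as the uncertainty varies.

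Let $A=Df(0)$, $B=g(0)$ and $C=Dh(0)$. A zero of $(A,B,C)$ is a point $s$ at which $\left[\begin{smallmatrix}A-sI&B\\C&0\end{smallmatrix}\right]$ is singular.

\begin{assumption}\label{as:1}
$(A,B)$ is controllable and $(A,B,C)$ has no zero on $j\mathbb R$.
\end{assumption}

By the implicit function theorem, the small solutions of $f(x)+g(x)u=0$ are $x=\pi(y)$, $u=\kappa(y)$, where $\pi$ and $\kappa$ are smooth and $h(\pi(y))=y$. Let $\mc E$ be the manifold of equilibria $\pi(y)$. Near the origin, define
\begin{equation}\label{eq:data}
\rho(x)=|x-\pi(h(x))|,\qquad f_0=f+g\,(\kappa\circ h),\qquad a=L_gh,\qquad b=L_gL_{f_0}h.
\end{equation}
The function $\rho$ is comparable to the distance from $\mc E$, and $f_0$ vanishes on $\mc E$. Also,
\begin{equation}\label{eq:ab0}
a(0)=CB,\qquad b(0)=CAB+CB\,D\kappa(0)\,CB.
\end{equation}
Write $a_s=\frac12(a+a^T)$, and let $\bar a$ be the positive semidefinite square root of $a_s^2$.

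\begin{assumption}[Sector Condition]\label{as:2}
There is $c$ such that $|v_1^*a(x)v_2|^2\leq c\,(v_1^*\bar a(x)v_1)(v_2^*\bar a(x)v_2)$ for all $x$ near $0$ and all $v_1,v_2\in\mathbb C^p$.
\end{assumption}

This holds if $p=1$, if $a$ is symmetric, or if $a_s(0)$ is nonsingular. Our test consists of the following conditions.

\begin{itemize}
\item[\textbf{C1}.] $(A,B,C)$ is minimum phase, that is, all its zeros lie in $\Re s<0$.
\item[\textbf{C2}.] $v^TCABv>0$ for every nonzero real $v\in\ker(CB)$.
\item[\textbf{C3}.] There is $c$ such that, for all $x$ near $0$, all $\epsilon\in\mathbb R$ and all $v\in\mathbb C^p$,
\[
\Re\big[v^*\big(a(x)+j\epsilon\,b(x)\big)v\big]\geq-c\,\big(\epsilon^2+\rho(x)^2\big)|v|^2.
\]
\end{itemize}
For $p=1$, Condition C3 reads $L_gh\geq-c\rho^2$.

\subsection{Sufficiency}
In this subsection, Assumptions \ref{as:1} and \ref{as:2} and Conditions C1--C3 hold, and $x$ is near the origin. With $\bar u=u+w-\kappa(y)$, the plant is
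\[
\dot x=f_0+g\bar u,\qquad \dot y=L_{f_0}h+a\bar u.
\]
By C3, $a_s(0)\geq0$. By Assumption \ref{as:2}, its kernel is annihilated by $a(0)$ and $a(0)^T$. After a common orthogonal transformation of $u$, $w$ and $y$, which preserves $w^T\dot y$, we may therefore assume
\[
a(0)=\mathrm{diag}(a_{11}(0),0),\qquad a_{11}(0)+a_{11}(0)^T>0.
\]
Subscripts $1$ and $2$ on inputs, outputs and their coefficients refer to this partition. Empty blocks are omitted. Condition C3 at $x=0$ shows that $b_{22}(0)$ is symmetric. It is positive definite by C2 and (\ref{eq:ab0}). Define
\[
T=\begin{bmatrix}-a_{11}^{-1}a_{12}\\ I\end{bmatrix},\qquad \eta=T^TL_{f_0}h,\qquad \hat b=L_{gT}\eta=T^TbT+O(\rho).
\]
Then $\hat b(0)=b_{22}(0)$, and in the linearization $\eta=\dot y_2$. Every input splits as
\begin{equation}\label{eq:split}
\bar u=T\bar u_2+\begin{bmatrix}a_{11}^{-1}(a\bar u)_1\\0\end{bmatrix},\qquad (a\bar u)_1=\dot y_1-L_{f_0}h_1.
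\end{equation}

The following coordinates replace the normal form. The variable $z$ vanishes on $\mc E$, like the shifted internal state in \cite{SPV21,SPV22b}.

\begin{lemma}\label{lem:coord}
There is a smooth $z$ such that $(y,\eta,z)$ are local coordinates, $\xi=(\eta,z)$ satisfies $\rho/c\leq|\xi|\leq c\rho$, and
\begin{equation}\label{eq:z}
\dot z=A_zz+\Gamma(x)\dot y_1+O\big(|x||z|+(1+|\bar u|)|\eta|\big),
\end{equation}
where $\Gamma$ is smooth and $A_z$ is Hurwitz.
\end{lemma}
\begin{proof}
The differentials of $y$ and $\eta$ at $0$ are independent, because $C$ has full row rank, $L_{gT}h(0)=0$ and $\hat b(0)$ is nonsingular. Complete them to coordinates with a map $z_0$. Subtracting $z_0\circ\pi\circ h$, we may assume that $z_0$ vanishes on $\mc E$. Set $z=z_0-(L_{gT}z_0)\hat b^{-1}\eta$. Then $(y,\eta,z)$ are coordinates, $\mc E=\{\xi=0\}$ and $L_{gT}z=O(|\eta|)$.

By (\ref{eq:split}), $\dot x=\hat f+g_1a_{11}^{-1}\dot y_1+gT\bar u_2$, where $\hat f=f_0-g_1a_{11}^{-1}L_{f_0}h_1$ vanishes on $\mc E$. Hence $L_{\hat f}z=A_zz+O(|\eta|+|x||z|)$ for a constant matrix $A_z$. This gives (\ref{eq:z}) with $\Gamma=(L_{g_1}z)a_{11}^{-1}$. In the linearization, the free inputs $\dot y_1$ and $\bar u_2$ can hold $y$ and $\eta$ at zero, and then $\dot z=A_zz$. So the eigenvalues of $A_z$ are zeros of $(A,B,C)$, and C1 applies.
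\end{proof}

By C3 with $\epsilon=0$, we can fix $c_0$ such that
\[
Q(x):=a_s(x)+c_0|\xi|^2I\geq|\xi|^2I.
\]
Write $|v|_x=(v^*Q(x)v)^{1/2}$, so that $|\xi||v|\leq|v|_x$. Comparing eigenvalues gives $\bar a\leq a_s+2c_0|\xi|^2I\leq cQ$. Assumption \ref{as:2} and the discriminant of C3 with respect to $\epsilon$ therefore give
\begin{equation}\label{eq:e1}
|v_1^*av_2|\leq c|v_1|_x|v_2|_x,\qquad |\Im(v^*bv)|\leq c|v||v|_x
\end{equation}
for all $v,v_1,v_2\in\mathbb C^p$. The block $Q_{22}$ is smooth, positive semidefinite and zero at the origin, so it is $O(|x|^2)$. Thus (\ref{eq:e1}) and (\ref{eq:split}) imply
\begin{equation}\label{eq:e2}
|a\bar u|+|\bar u-T\bar u_2|+|T\bar u_2|_x\leq c|\bar u|_x,\qquad |(a\bar u)_2|\leq c|x||\bar u|_x.
\end{equation}
Since $a_{12}=O(|x|)$, it follows that
\begin{equation}\label{eq:y2}
\dot y_2=\eta+O\big(|x|(|\xi|+|\bar u|_x)\big).
\end{equation}

We now construct a kinetic energy. The matrix $\hat b$ need not be symmetric, and we replace it by a symmetric matrix with an error that the dissipation $|\bar u|_x^2$ can absorb. The bound on $\Sigma'$ in the proof is the classical one for matrix square roots \cite{Freidlin,PS68}.

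\begin{lemma}\label{lem:kin}
There is a $C^1$ function $K$ with $|\eta|^2/c\leq K\leq c|\eta|^2$ such that, for all $\bar u$,
\begin{equation}\label{eq:K}
\dot K\leq\bar u^T\dot y-\tfrac12|\bar u|_x^2+c(1+|\bar u|^2)|\xi|^2.
\end{equation}
\end{lemma}
\begin{proof}
Off $\mc E$, the matrix $\Sigma=(T^TQT)^{1/2}$ is smooth and $\Sigma\geq|\xi|I$. Let $\Omega=\hat b-\hat b^T$, and define $\Theta$ and $H$ off $\mc E$ by
\[
\Theta\Sigma+\Sigma\Theta=\Omega,\qquad H=\hat b-\Theta\Sigma.
\]
The solution $\Theta$ is unique, smooth and skew-symmetric. Hence $H-H^T=\Omega-\Theta\Sigma-\Sigma\Theta=0$.

We claim that $\Theta$ and the first derivatives of $H$ are bounded. Fix a point and take matrix entries in a real orthonormal eigenbasis $e_i$ of $\Sigma$ at that point, with eigenvalues $\lambda_i>0$. By (\ref{eq:e1}), $|\Im(v^*\hat bv)|\leq c|v||\Sigma v|$. The choice $v=e_i+je_k$ gives $|\Omega_{ik}|\leq c(\lambda_i+\lambda_k)$. So $\Theta_{ik}=\Omega_{ik}/(\lambda_i+\lambda_k)$ is bounded.

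Let a prime denote a partial derivative. Lemma \ref{lem:Gl}, applied to the smooth function $v^TT^TQTv$, gives $|v^T(\Sigma^2)'v|\leq c|v||\Sigma v|$ for real $v$. Taking $v=e_i\pm e_k$ in $(\Sigma^2)'=\Sigma'\Sigma+\Sigma\Sigma'$ shows that $\Sigma'$ is bounded. Therefore
\[
\Theta'\Sigma+\Sigma\Theta'=\Omega'-\Theta\Sigma'-\Sigma'\Theta
\]
is bounded, and $|(\Theta'\Sigma)_{ik}|\leq c\lambda_k/(\lambda_i+\lambda_k)\leq c$. So $H'=\hat b'-\Theta'\Sigma-\Theta\Sigma'$ is bounded, as claimed.

As $x\to0$, we have $\Sigma\to0$ and $H\to b_{22}(0)>0$. Put $K=\frac12\eta^TH^{-1}\eta$ off $\mc E$ and $K=0$ on $\mc E$. Since $K=O(|\eta|^2)$, and $DK=O(|\eta|)$ off $\mc E$, this function is $C^1$. On $\mc E$ we have $\dot K=0$ and $\bar u^T\dot y=|\bar u|_x^2$, so (\ref{eq:K}) holds there.

Off $\mc E$, the estimate (\ref{eq:e2}) and the identity $|\Sigma\bar u_2|=|T\bar u_2|_x$ give
\[
\dot\eta=\hat b\bar u_2+O(|\xi|+|\bar u|_x)=H\bar u_2+O(|\xi|+|\bar u|_x).
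\]
The variation of $H$ contributes $O(|\eta|^2(|\xi|+|\bar u|))$ to $\dot K$. Using $|\xi||\bar u|\leq|\bar u|_x$ and (\ref{eq:e2}), we obtain
\begin{align*}
\dot K&=\eta^T\bar u_2+O(|\xi|^2+|\xi||\bar u|_x),\\
\bar u^T\dot y&=\eta^T\bar u_2+O(|\xi||\bar u|_x)+|\bar u|_x^2-c_0|\xi|^2|\bar u|^2.
\end{align*}
Subtraction and Young's inequality give (\ref{eq:K}).
\end{proof}

\begin{lemma}\label{lem:fb}
Let $M>0$. For every sufficiently large $d$, there are a regular static feedback $\alpha=\kappa(y)-dy+O(\rho)$, a compact neighbourhood $\mc N$ of the origin, a positive definite $C^1$ function $V\geq\frac d2|y|^2$ on $\mc N$, and constants $\epsilon_0,L>0$ with the following properties under $u=\alpha(x)$.

1. A motion that starts in the interior of $\mc N$ stays there as long as $|w|\leq M$.

2. For $x\in\mc N$,
\begin{align}
\dot V&\leq w^T\dot y-\epsilon_0(\rho^2+|\dot y|^2)&&\text{if }|w|\leq M,\label{eq:d1}\\
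\dot V&\leq w^T\dot y-\epsilon_0|\dot y|^2+L(1+|w|^2)\rho^2&&\text{for all }w.\label{eq:d2}
\end{align}
\end{lemma}
\begin{proof}
Let $PA_z+A_z^TP=-2I$. For $N,d\geq1$, put $\phi=2N\Gamma^TPz$ and
\begin{equation}\label{eq:alpha}
\alpha=\kappa(y)-dy-\begin{bmatrix}\phi\\ d\eta\end{bmatrix},\qquad V=K+Nz^TPz+\frac d2|y|^2.
\end{equation}
Outside a fixed neighbourhood of the origin, extend $\alpha$ smoothly in any way. In this proof, that neighbourhood and the constants $c$ and $c_*$ do not depend on $M$, $N$ or $d$.

\textbf{Dissipation}. From (\ref{eq:alpha}), (\ref{eq:z}) and (\ref{eq:y2}), respectively,
\begin{align*}
\bar u^T\dot y&=w^T\dot y-dy^T\dot y-\phi^T\dot y_1-d\eta^T\dot y_2,\\
\tfrac{d}{dt}(Nz^TPz)&\leq\phi^T\dot y_1-N|z|^2+cN(1+|\bar u|^2)|\eta|^2,\\
-d\eta^T\dot y_2&\leq-d|\eta|^2+\tfrac14|\bar u|_x^2+c(1+d^2|x|^2)|\xi|^2.
\end{align*}
Together with (\ref{eq:K}), these give
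\begin{equation}\label{eq:master}
\dot V\leq w^T\dot y-\tfrac14|\bar u|_x^2-N|z|^2-d|\eta|^2+c_*\big(1+|\bar u|^2+d^2|x|^2\big)\big(|z|^2+N|\eta|^2\big).
\end{equation}
It remains to bound $\bar u$ and $d|x|$ independently of $N$ and $d$.

\textbf{Invariance}. Let $\sigma=(y_1,y_2+\eta)$, so that $\bar u=w-d\sigma-(\phi,0)$. The matrix $\Lambda=L_g\sigma$ is block triangular at the origin, with diagonal blocks $a_{11}(0)$ and $b_{22}(0)$. Hence $-\Lambda(0)$ is Hurwitz. Complete $\sigma$ to coordinates with a map $\theta_0$ vanishing at $0$, and set $\theta=\theta_0-(L_g\theta_0)\Lambda^{-1}\sigma$. Then $(\sigma,\theta)$ are coordinates, $L_g\theta=O(|\sigma|)$, and
\[
\dot\sigma=\Lambda\bar u+O(|x|),\qquad \dot\theta=A_\theta\theta+O\big(|\theta|^2+(1+|\bar u|)|\sigma|\big).
\]
An eigenvalue $s$ of $A_\theta$ yields a nonzero exponential motion of the linearization with $y_1=0$ and $(s+1)y_2=0$. So $s$ is $-1$ or a zero of $(A,B,C)$, and $A_\theta$ is Hurwitz. Choose $P_1,P_2>0$ with $P_1\Lambda(0)+\Lambda(0)^TP_1=2I$ and $P_2A_\theta+A_\theta^TP_2=-2I$. Near the origin,
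\begin{equation}\label{eq:st}
\begin{aligned}
\tfrac d{dt}(\sigma^TP_1\sigma)&\leq-d|\sigma|^2+c|\sigma|(|w|+N|x|),\\
\tfrac d{dt}(\theta^TP_2\theta)&\leq-|\theta|^2+c|\theta||\sigma|(1+|\bar u|).
\end{aligned}
\end{equation}
Define
\[
\mc N=\{\sigma^TP_1\sigma\leq(c_1/d)^2,\ \theta^TP_2\theta\leq(c_2/d)^2\}.
\]
On $\mc N$ we have $d|x|\leq c(c_1+c_2)$. Once $d$ is large in terms of $N,c_1,c_2$, we also have $N|x|\leq1$, $|\phi|\leq1$ and $|\bar u|\leq|w|+1+cc_1$ there.

Suppose $|w|\leq M$. The first derivative in (\ref{eq:st}) is negative on the first face of $\mc N$ if $c_1$ is a large multiple of $M+1$. The second is negative on the second face if $c_2$ is a large multiple of $c_1(M+1+c_1)$. Fix such $c_1$ and $c_2$, which depend only on $M$. This proves Property 1. For $w=0$ and large $d$, the sum of the right-hand sides in (\ref{eq:st}) is at most $-\frac12(|\sigma|^2+|\theta|^2)$ on $\mc N$. So $\alpha$ is regular.

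\textbf{Choice of gains}. For $x\in\mc N$ and $|w|\leq M$, the factor $c_*(1+|\bar u|^2+d^2|x|^2)$ is at most a number $c_M$ that depends only on $M$. Take $N=c_M+1$ and $d\geq c_MN+1$. Then (\ref{eq:master}) gives $\dot V\leq w^T\dot y-\frac14|\bar u|_x^2-|\xi|^2$. Since $\rho+|\dot y|\leq c(|\xi|+|\bar u|_x)$, this proves (\ref{eq:d1}). For arbitrary $w$, (\ref{eq:d2}) follows from (\ref{eq:master}) and $|\bar u|\leq|w|+1+cc_1$.
\end{proof}

\begin{lemma}\label{lem:conv}
Use the feedback of Lemma \ref{lem:fb} with $d>\gamma$, and let the uncertainty be a member of $\mc U_\gamma$ that settles. If a motion stays in $\mc N$, $E$ is bounded and $\rho,\dot y\in L_2$, then $x\to0$ and $w\to0$.
\end{lemma}
\begin{proof}
Both $w$ and $\dot x$ are bounded, so $\rho\to0$. Since $\dot y\in L_2$, the oscillation of $y$, and hence of $x$, over $[t,t+1]$ tends to zero. Integrate $\dot x=g(x)(w-dy)+O(\rho)$ over this interval. As $g$ has full column rank near the origin, we get $\int_t^{t+1}w-d\,y(t)\to0$. Settling then gives $d|y(t)|\leq\gamma|y(t)|+o(1)$. Thus $y\to0$, and the claims follow.
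\end{proof}

\subsection{Necessity}
In this subsection, Assumptions \ref{as:1} and \ref{as:2} hold, and a regular controller is uniformly stabilizing over $\mc L_\gamma$. Let $\chi=(x,x_c)$, and let $\delta$ correspond to $\varepsilon=1$ in Definition \ref{def:unif}.

We test the loop with undamped modes. The mode $(\omega,\mu,v)$, where $\omega\geq0$, $\mu>0$ and $v\in\mathbb C^p$ is a unit vector, has a complex state $Z$ and is given by
\begin{equation}\label{eq:mode}
\dot Z=j\omega(Z-\mu v^*y),\qquad w=\Re(vZ),\qquad E=|Z|^2/(2\mu).
\end{equation}
Outputs and energies of several modes are added. A mode with $\omega=0$ and $\mu=\gamma/2$ supplies any constant $w_0$ with energy $|w_0|^2/\gamma$. We call it the constant mode.

\begin{lemma}\label{lem:modes}
Let the uncertainty be a finite sum of modes with $\sum\mu_i<\gamma$. If $|\chi|^2+E\leq\delta$ at $t=0$, then the motion exists and satisfies $|\chi|^2+E\leq1$ for all $t\geq0$.
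\end{lemma}
\begin{proof}
Replace each $j\omega_i$ by $j\omega_i-\zeta$ with $\zeta>0$. In real coordinates, the damped mode is Hurwitz and satisfies (\ref{eq:NIlemma}) with $Y=\mu_iI$, so it is NI. Its DC gain is $\mu_i\Re(v_iv_i^*)\leq\mu_iI$. Add the SNI system $\zeta I/(s+1)$ with zero initial state. For small $\zeta$ the sum belongs to $\mc L_\gamma$, so its motion obeys the bound. Let $\zeta\to0$ and use continuous dependence on finite time intervals.
\end{proof}

For a small constant input $w=w_0$, the loop has a unique small equilibrium $\chi_0$, which depends smoothly on $w_0$. Let $(\mc A,\mc B,\mc C)$ be the linearization there from $w$ to $y$, and let $R(s)=\mc C(sI-\mc A)^{-1}\mc B$. The matrices $\mc A$ are Hurwitz, with a common quadratic Lyapunov function. Hence a motion that starts at $\chi_0$ satisfies
\begin{equation}\label{eq:iss}
\sup_{[0,t]}|\chi-\chi_0|\leq c\sup_{[0,t]}|w-w_0|
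\end{equation}
as long as the right-hand side is small. The next lemma is a counterpart of \cite[Theorem 8]{KZL} at the displaced equilibria.

\begin{lemma}\label{lem:PR}
For all small $w_0$, we have $\Re[s\,v^*R(s)v]\geq0$ for $\Re s\geq0$ and $v\in\mathbb C^p$.
\end{lemma}
\begin{proof}
The function $sR(s)$ is real, proper and stable. By the minimum principle, it suffices to treat $s=j\omega$ with $\omega>0$, and $|v|=1$. Let $|\chi_0|^2+|w_0|^2/\gamma\leq\delta/2$. Use the constant mode $w_0$ and the mode $(\omega,\mu,v)$, with $\chi(0)=\chi_0$ and $Z(0)=\sqrt{\mu\delta}$. We let $\mu\to0$, and all estimates are uniform in $t\geq0$.

By Lemma \ref{lem:modes} and (\ref{eq:iss}), both $Z$ and $\tilde\chi=\chi-\chi_0$ are $O(\sqrt\mu)$. With $y_0$ the output at $\chi_0$,
\[
\dot{\tilde\chi}=\mc A\tilde\chi+\mc B\,\Re(vZ)+O(\mu),\qquad
\dot Z=j\omega(Z-\mu v^*y_0-\mu v^*\mc C\tilde\chi)+O(\mu^2).
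\]
Put $\ell=-j\omega v^*\mc C(j\omega I-\mc A)^{-1}$ and $Z_1=Z-\mu v^*y_0+\mu\ell\tilde\chi$. Since $\ell\mc A-j\omega v^*\mc C=j\omega\ell$,
\[
\dot Z_1=(j\omega+\mu\lambda)Z_1+\mu\lambda'\overline{Z_1}+O(\mu^2),\qquad \lambda=\tfrac12\ell\mc Bv,\quad\lambda'=\tfrac12\ell\mc B\overline v.
\]
Then $Z_2=Z_1+\mu\lambda'\overline{Z_1}/(2j\omega)$ satisfies $\dot Z_2=(j\omega+\mu\lambda)Z_2+O(\mu^2)$. If $\Re\lambda>0$, variation of constants gives
\[
|Z_2(t)|\geq e^{\mu t\Re\lambda}\big(\sqrt{\mu\delta}-O(\mu)\big).
\]
For small $\mu$ this contradicts the boundedness of $Z_2$. Hence $\Re\lambda\leq0$, and $\lambda=-\frac12j\omega v^*R(j\omega)v$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:C12}
Conditions C1 and C2 hold. Every $e\in\mc E$ near the origin is the plant state of the equilibrium $\chi_0$ for a small $w_0$, and
\begin{equation}\label{eq:onE}
a_s(e)\geq0,\qquad |\Im(v^*b(e)v)|\leq c|v|\,(v^*a_s(e)v)^{1/2}\quad\text{for all }v\in\mathbb C^p.
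\end{equation}
\end{lemma}
\begin{proof}
Take $w_0=0$ first. The plant block $X(s)$ of $(sI-\mc A)^{-1}\mc B$ satisfies
\begin{equation}\label{eq:X}
(sI-A)X(s)=B\Psi(s),
\end{equation}
where $\Psi$ is rational and stable and $\Psi(\infty)=I$. Since $R=CX$, Assumption \ref{as:1} gives $\det R\not\equiv0$. Let $\Phi(s)=sR(s)$. We claim that
\begin{equation}\label{eq:strict}
\Re[v^*\Phi(s)v]>0\qquad\text{for }\Re s>0,\ v\neq0.
\end{equation}
Otherwise this nonnegative harmonic function vanishes identically, and so $(\Phi+\Phi^*)v=0$ by Lemma \ref{lem:PR}. Then $\Phi(s)v$ is both holomorphic and antiholomorphic. It therefore equals $\Phi(0)v=0$, which contradicts $\det R\not\equiv0$.

Suppose $s_0$ is a zero with $\Re s_0>0$. Then $q^*(s_0I-A)=v^*C$ and $q^*B=0$ for some $(q,v)\neq0$, and $v\neq0$ by controllability. Now (\ref{eq:X}) gives $v^*R(s_0)=0$, contrary to (\ref{eq:strict}). With Assumption \ref{as:1}, this proves C1.

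If a rational function has positive real part in $\Re s>0$ and vanishes at $0$ or $\infty$, then that zero is simple and its leading coefficient is positive. At $s=0$ this gives $v^*R(0)v>0$ for all $v\neq0$. So $R(0)$ is nonsingular and $w_0\mapsto y_0$ is a local diffeomorphism, which proves the statement about equilibria. Next, $\Phi(\infty)=CB$ has a positive semidefinite symmetric part. A real $v\in\ker(CB)$ thus satisfies $v^TCB=0$, and $v^T\Phi(s)v=v^TCABv/s+O(s^{-2})$. This proves C2.

Finally, let $w_0$ correspond to $e$. Differentiating $\dot x=f_0+g\,(h_c+w-\kappa\circ h)$ at the equilibrium gives $\mc{CB}=a(e)$ and $\mc{CAB}=b(e)+a(e)F$, where $F$ is bounded in $w_0$. With $\epsilon=-1/\omega$,
\[
j\omega R(j\omega)=a(e)+j\epsilon\big(b(e)+a(e)F\big)+O(\epsilon^2),
\]
uniformly in small $w_0$ and real $\omega\neq0$. Lemma \ref{lem:PR} now gives $a_s(e)\geq0$ and, by the discriminant in $\epsilon$, the bound in (\ref{eq:onE}) with $b+aF$ in place of $b$. By Assumption \ref{as:2}, the term $v^*aFv$ obeys the same bound.
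\end{proof}

The last condition cannot be seen in linearizations. It comes from a parametric resonance: one mode moves the plant off $\mc E$ periodically, and this motion amplifies two fast modes that beat at its frequency.

\begin{lemma}\label{lem:C3}
For a real unit vector $v$, let $\psi_v(x)=v^Ta(x)v$. Then $|D\psi_v(e)|^2\leq c\,\psi_v(e)$ for all $v$ and all $e\in\mc E$ near the origin. Consequently C3 holds.
\end{lemma}
\begin{proof}
Suppose the inequality fails. Then there are $e_k\to0$ in $\mc E$ and unit vectors $v_k$ such that $\psi_k=\psi_{v_k}$ and $\beta_k=|D\psi_k(e_k)|>0$ satisfy $\psi_k(e_k)/\beta_k^2\to0$. Passing to a subsequence, let $v_k\to v$ and $D\psi_k(e_k)/\beta_k\to\ell\neq0$. Let $w_k$, $\chi_k$ and $y_k$ be the constant input, equilibrium and output that correspond to $e_k$ by Lemma \ref{lem:C12}. They tend to zero.

\textbf{Choice of modes}. Let $(\mc A,\mc B,\mc C)$ be the linearization at the origin. Fix $\mu\in(0,\gamma/8)$ such that $\mc A_*=\mc A+2\mu\mc Bvv^T\mc C$ is Hurwitz. The plant block $X_*$ of $(sI-\mc A_*)^{-1}\mc B$ satisfies an equation of the form (\ref{eq:X}), so $\ell X_*\not\equiv0$ by controllability. Fix $\nu>0$ and a real unit vector $v_0$ with
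\[
\vartheta:=\tfrac12\ell X_*(j\nu)v_0\neq0.
\]
For an arbitrary $S>0$, define
\[
r_k=\sqrt{\psi_k(e_k)}+\beta_k/k,\qquad \mu_k=r_k^{3/2}\beta_k^{1/2},\qquad t_k=S/(r_k\beta_k).
\]
The $\beta_k$ are bounded and $r_k/\beta_k\to0$. Therefore
\begin{equation}\label{eq:scales}
r_k\to0,\quad\mu_k\to0,\quad r_k^2/\mu_k\to0,\quad\mu_kt_k\to0,\quad\psi_k(e_k)\leq r_k^2=o(r_k\beta_k).
\end{equation}
Use the constant mode $w_k-(2\mu v_kv_k^T+\mu_kv_0v_0^T)y_k$ and the three modes $(\nu,\mu_k,v_0)$, $(\omega,\mu,v_k)$ and $(\omega+\nu,\mu,v_k)$. Write the states of these three as
\[
\mu_kv_0^Ty_k+Z,\qquad \mu v_k^Ty+e^{j\omega t}q_1,\qquad \mu v_k^Ty+e^{j(\omega+\nu)t}q_2.
\]
Then (\ref{eq:mode}) becomes
\begin{align*}
w&=w_k+2\mu v_kv_k^T(y-y_k)+v_0\Re Z+v_k\Re\big[e^{j\omega t}(q_1+e^{j\nu t}q_2)\big],\\
\dot Z&=j\nu\big(Z-\mu_kv_0^T(y-y_k)\big),\qquad \dot q_1=-\mu e^{-j\omega t}v_k^T\dot y,\qquad \dot q_2=e^{-j\nu t}\dot q_1.
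\end{align*}
Take $\chi(0)=\chi_k$, $Z(0)=r_k$, and a fixed $q(0)\in\mathbb C^2$ with $|q(0)|^2=\mu\delta$. By (\ref{eq:scales}), the initial value of $|\chi|^2+E$ tends to $\delta/2$. For large $k$, Lemma \ref{lem:modes} bounds the motion. In particular $|q(t)|\leq\bar c$ for all $t$, where $\bar c$ does not depend on $k$, $\omega$ or $S$.

\textbf{The limit $\omega\to\infty$}. Fix $k$. Since $\dot y=L_fh+a(u+w)$, the equations for $(\chi,Z,q)$ contain $\omega$ only through the periodic argument $\omega t$. By first-order averaging on the finite interval $[0,t_k]$, their solutions converge uniformly to the solution of the averaged equations. In these, the last term of $w$ is absent and
\begin{equation}\label{eq:q}
\dot q=-\frac\mu2\,\psi_k(x(t))\begin{bmatrix}1&e^{j\nu t}\\ e^{-j\nu t}&1\end{bmatrix}q.
\end{equation}
The bound $|q|\leq\bar c$ passes to the limit.

\textbf{The limit $k\to\infty$}. The averaged equation for $\chi$ has the input $v_0\Re Z$ and the equilibrium $\chi_k$, and its Jacobian there tends to $\mc A_*$. As in (\ref{eq:iss}), $|\chi-\chi_k|\leq cr_k$ as long as $|Z|\leq2r_k$. During that time $|Z-r_ke^{j\nu t}|\leq c\mu_kt_kr_k=o(r_k)$. So both estimates hold on all of $[0,t_k]$.

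Hence $(\chi-\chi_k)/r_k$ solves the linear equation with matrix $\mc A_*$ and forcing $\mc Bv_0\cos\nu t+o(1)$. Taylor's formula and (\ref{eq:scales}) give, uniformly on $[0,t_k]$,
\[
\psi_k(x(t))=r_k\beta_k\big[\vartheta e^{j\nu t}+\overline\vartheta e^{-j\nu t}+O(e^{-t/c})+o(1)\big].
\]
In the time $\tau=r_k\beta_kt\in[0,S]$, the coefficient matrix of (\ref{eq:q}) is bounded, and its integral converges uniformly to $\tau G$, where
\[
G=-\frac\mu2\begin{bmatrix}0&\overline\vartheta\\ \vartheta&0\end{bmatrix}.
\]
Thus $q(t_k)\to e^{SG}q(0)$. Choose $q(0)$ to be an eigenvector of $G$ for the eigenvalue $\mu|\vartheta|/2$. Then $\sqrt{\mu\delta}\,e^{S\mu|\vartheta|/2}\leq\bar c$ for every $S$, a contradiction.

\textbf{Condition C3}. Given $x$, let $e=\pi(h(x))$. The inequality just proved, with Taylor's formula and Young's inequality, gives $a_s(x)\geq\frac12a_s(e)-c\rho^2I$. Let $v\in\mathbb C^p$ be a unit vector and $m=v^*a_s(e)v$. By (\ref{eq:onE}),
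\[
\Re[v^*(a(x)+j\epsilon b(x))v]\geq\tfrac12m-c\rho^2-c|\epsilon|(\sqrt m+\rho)\geq-c(\epsilon^2+\rho^2).\qedhere
\]
\end{proof}

\subsection{Main Theorem}
\begin{theorem}\label{thm:main}
Suppose the plant (\ref{eq:plant}) satisfies Assumptions \ref{as:1} and \ref{as:2}. Then the following statements are equivalent:

1. The plant is locally state feedback equivalent to an NI system, in the sense of Definition \ref{def:equiv}.

2. For some $\gamma>0$, some regular controller is uniformly stabilizing over $\mc L_\gamma$.

3. Conditions C1, C2 and C3 hold.

4. For every $\gamma>0$, some regular static feedback is uniformly stabilizing over $\mc U_\gamma$, and gives $x\to0$ and $w\to0$ whenever the uncertainty settles and $|x(0)|^2+E(0)$ is below a fixed positive bound.
\end{theorem}
\begin{proof}
Lemmas \ref{lem:C12} and \ref{lem:C3} give $2\Rightarrow3$, Lemma \ref{lem:fb} gives $3\Rightarrow1$, and Lemma \ref{lem:incl} gives $4\Rightarrow2$.

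$3\Rightarrow4$. Apply Lemma \ref{lem:fb} with $M=1$ and $d\geq2\gamma$. By Lemma \ref{lem:W} and (\ref{eq:d1}), $\dot W\leq-\epsilon_0(\rho^2+|\dot y|^2)$ while $x\in\mc N$ and $|w|\leq1$. If $W(0)$ is small, these conditions persist, because $|w|^2\leq8\gamma W$. Uniform stability follows from the bounds on $W$, and convergence from Lemma \ref{lem:conv}.

$1\Rightarrow2$. With $\alpha$ and $V$ from Definition \ref{def:equiv}, take
\[
\dot x_c=y-x_c,\qquad u=\alpha(x)-y-(y-x_c),\qquad V_c=V+\tfrac12|y|^2+\tfrac12|y-x_c|^2.
\]
For small $(x,x_c,w)$ we have $\dot V_c\leq w^T\dot y-|y-x_c|^2$. Lemma \ref{lem:W} gives uniform stability for $\gamma=\frac12$. It remains to show regularity. The nominal loop is Lyapunov stable, so its linearization has no eigenvalue in $\Re s>0$. Integrate the dissipation inequality from rest and scale the input to zero. This shows that the linearization satisfies
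\[
\int_0^tw^T\dot y\geq\tfrac12|y(t)|^2+\int_0^t|y-x_c|^2.
\]
Apply this to the real and imaginary parts of $w=ve^{st}$ with $\Re s>0$, add, and let $t\to\infty$. For the transfer matrix $R$ from $w$ to $y$, the dominant terms give
\[
\Re[s\,v^*R(s)v]\geq\big(\Re s+|s/(s+1)|^2\big)|R(s)v|^2.
\]
So $R$ stays bounded as $s$ approaches any point of $j\mathbb R$ horizontally, and it has no pole there. An imaginary eigenvalue would thus be uncontrollable or unobservable. By the eigenvector tests, since the controller pole is $-1$, it would be an uncontrollable eigenvalue of $(A,B)$ or a zero of $(A,B,C)$. Assumption \ref{as:1} excludes both.
\end{proof}

For a single input, we can also allow the new input to be rescaled.

\begin{corollary}
Let $p=1$ and $w=0$, and suppose Assumption \ref{as:1} holds. There is a smooth feedback $u=\alpha(x)+\beta(x)v$, with $\alpha(0)=0$ and $\beta(0)\neq0$, that makes the plant NI from $v$ to $y$ for small $(x,v)$, with a positive definite $C^1$ storage function, if and only if $(A,B,C)$ is minimum phase and either

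1. $CB\neq0$; or

2. $CB=0$, $CAB\neq0$ and $\mathrm{sgn}(CAB)\,L_gh\geq-c\rho^2$ near the origin for some $c$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} to $(f,g\beta,h)$. The function $\rho$ and the zeros are unchanged, and C2 and C3 depend on $\beta$ only through the sign of $\beta(0)$.
\end{proof}

\begin{remark}
The signs matter in robust stabilization, even for linear plants. The plant $\dot y=-(u+w)$ violates C3, and no gain $u=ky$ stabilizes it with all lightly damped modes in $\mc L_\gamma$. The robust stabilization results in \cite[Section V]{SPV21} should therefore be read with $CB$ or $CAB$ normalized to the identity.
\end{remark}

\begin{remark}\label{rem:sector}
Assumption \ref{as:2} cannot simply be omitted. Let $y,\eta\in\mathbb R^2$ and $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and consider
\[
\dot y=\eta+y_1J(u+w),\qquad \dot\eta=\eta+u+w,
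\]
where $y_1$ is the first entry of $y$. Assumption \ref{as:1} and C1--C3 hold. However, the linearization at an equilibrium with $y_1\neq0$ has the zeros $1\pm j/y_1$. The arguments for C1 and for the equilibria in Lemma \ref{lem:C12} do not use Assumption \ref{as:2}, and the first applies at every nearby equilibrium. So Statement 2 fails.
\end{remark}

\section{GLOBAL CONTROL OF SYSTEMS WITH NI UNCERTAINTY}\label{sec:global}
The nominal plant is \emph{asymptotically controllable} if, from every initial state, some locally bounded measurable input gives $x(t)\to0$ when $w=0$.

\begin{definition}[Global Robust Stabilization]\label{def:global}
A causal state feedback, under which motions exist for all $t\geq0$ when the uncertainty is in $\mc L_\gamma$, is globally robustly stabilizing over $\mc U_\gamma$ if:

1. for all sufficiently small initial data it generates the same control as a regular controller that is uniformly stabilizing over $\mc U_\gamma$;

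2. $|x|+|u|+E$ is bounded, uniformly over $\mc U_\gamma$ and over bounded sets of $(x(0),E(0))$;

3. $x\to0$ and $w\to0$ from all initial data whenever the uncertainty settles.
\end{definition}

The controller does not know $E(0)$. Moreover, the plant may feed energy into the uncertainty while it is far from the origin. The next lemma shows that this energy can be bounded independently of the gain used to reject $w$.

\begin{lemma}\label{lem:routine}
Suppose Assumptions \ref{as:1} and \ref{as:2} and C1--C3 hold, and the nominal plant is asymptotically controllable. Fix $\gamma>0$. For each integer $k\geq1$ there are a constant $D_k\geq1$ and a causal state feedback routine with a stopping rule, which can be started at any $|x|\leq k$. If $E_0$ is the energy of the uncertainty at the start, then for every member of $\mc U_\gamma$:

1. while the routine runs, $|x|+|u|\leq D_k$ and $1+E\leq D_k(1+E_0)$;

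2. if $E_0\leq k$, the routine never stops;

3. if the routine never stops and the uncertainty settles, then $x\to0$ and $w\to0$.
\end{lemma}
\begin{proof}
\textbf{Steering}. Since $(A,B)$ is controllable, all states in a neighbourhood of the origin can be steered to $0$ in unit time with uniformly bounded inputs and states \cite{Sontag}. Any other state can be steered into the interior of this neighbourhood, and the same input works for nearby states. By compactness, there is $\tau$ such that every $|x|\leq k$ is the initial state of a nominal motion $(\hat x,\hat u)$ with $\hat x(\tau)=0$, and these motions are uniformly bounded. Apply
\[
u=\hat u+\tilde u,\qquad \tilde u=-\lambda g(x)^T\tilde x,\qquad \tilde x=x-\hat x,
\]
with $\lambda>0$. While $t\leq\tau$ and $|\tilde x|\leq1$, and with constants that depend on $k$ but not on $\lambda$,
\[
\lambda\tfrac d{dt}|\tilde x|^2\leq c\lambda|\tilde x|^2-2\tilde u^T(w+\tilde u)\leq c\lambda|\tilde x|^2+|w|^2-|\tilde u|^2.
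\]
Since $\tilde x(0)=0$, this gives
\begin{equation}\label{eq:track}
\lambda|\tilde x(t)|^2+\int_0^t|\tilde u|^2\leq c\int_0^t|w|^2.
\end{equation}
Apply Lemma \ref{lem:W} with $V=\gamma|y|^2$. Here $y$ is bounded and $|\dot y|\leq c(1+|\tilde u|+|w|)$, so $\dot W\leq c(1+|\tilde u|^2+|w|^2)$. By (\ref{eq:track}), $W(t)\leq W(0)+c+c\int_0^tW$. Gronwall's inequality yields $L_k\geq1$, independent of $\lambda$, with
\begin{equation}\label{eq:Lk}
1+E\leq L_k(1+E_0),\qquad \lambda|\tilde x|^2\leq L_k(1+E_0).
\end{equation}

\textbf{The routine}. Let $W_k=2+2L_k(1+k)$. Apply Lemma \ref{lem:fb} with $M>\sqrt{8\gamma W_k}$ and $d\geq2\gamma$. Choose $r\in(0,1]$ such that the ball $|x|\leq r$ lies in the interior of $\mc N$ and $V\leq1$ on it. Then choose $\lambda>L_k(1+k)/r^2$.

The routine first steers for the time $\tau$, and stops if $|\tilde x|$ reaches $r$. This phase is skipped if $|x|<r$ at the start. The routine then applies $u=\alpha(x)$. In this second phase, it stops if $x$ reaches the boundary of $\mc N$ or if the running integral $\epsilon_0\int\rho^2$ reaches $W_k+1$.

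\textbf{Verification}. In the second phase, let $W$ be formed with the function $V$ of Lemma \ref{lem:fb}. By (\ref{eq:d2}),
\[
\dot W\leq-\epsilon_0|\dot y|^2+L(1+8\gamma W)\rho^2.
\]
The stopping rule bounds $\int\rho^2$. Gronwall's inequality and (\ref{eq:Lk}) then give Property 1. They also bound $\int|\dot y|^2$, so Property 3 follows from Lemma \ref{lem:conv}.

If $E_0\leq k$, then (\ref{eq:Lk}) gives $|\tilde x|<r$ throughout the first phase, and $W\leq W_k$ at the start of the second. While $|w|\leq M$, the state stays in the interior of $\mc N$ and $\dot W\leq-\epsilon_0\rho^2$. Hence $|w|^2\leq8\gamma W_k<M^2$, and by continuity this persists. Also $\epsilon_0\int\rho^2\leq W_k$. This proves Property 2.
\end{proof}

We now run these routines in succession, in the manner of switching adaptive control \cite{FB86}.

\begin{theorem}\label{thm:global}
Suppose the plant (\ref{eq:plant}) satisfies Assumptions \ref{as:1} and \ref{as:2}, and let $\gamma>0$. A feedback that is globally robustly stabilizing over $\mc U_\gamma$, in the sense of Definition \ref{def:global}, exists if and only if C1--C3 hold and the nominal plant is asymptotically controllable. It can be chosen so that along each motion it switches finitely often and ends as a smooth static feedback.
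\end{theorem}
\begin{proof}
\textbf{Sufficiency}. Start the routine with index $k_0=\lceil\max\{1,|x(0)|\}\rceil$. Whenever the routine $k_i$ stops, start the routine
\[
k_{i+1}=\lceil(i+1)D_{k_0}\cdots D_{k_i}\rceil.
\]
This is allowed because $|x|\leq D_{k_i}\leq k_{i+1}$. At that moment $E\leq D_{k_0}\cdots D_{k_i}(1+E(0))$, which is at most $k_{i+1}$ as soon as $i\geq E(0)$. By Lemma \ref{lem:routine}, at most $\lceil E(0)\rceil+2$ routines are used.

A bounded set of initial data thus involves only finitely many routines, which gives Property 2 of Definition \ref{def:global}. The last routine never stops, which gives Property 3. For small initial data, the routine $k_0=1$ skips its first phase and never stops. The control is then $\alpha(x)$, and Property 1 follows as in Theorem \ref{thm:main}.

\textbf{Necessity}. Property 1 and Theorem \ref{thm:main} give C1--C3. For $\Delta(s)=\gamma I/(s+1)$, the signal $u+w$ is a bounded input that drives the nominal plant to the origin.
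\end{proof}

\section{ILLUSTRATIVE EXAMPLE}\label{sec:ex}
Consider the plant
\[
\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=u+w,\qquad y=x_1-x_1^3+x_2+\psi(x_1,x_2)x_3,
\]
where $\psi$ is smooth and $\psi(0,0)=0$. It is controllable, and its linearization has the transfer function $(s+1)/s^3$. So Assumptions \ref{as:1} and \ref{as:2}, C1 and C2 hold. The equilibria form the $x_1$ axis, and $L_gh=\psi$. Condition C3 becomes
\begin{equation}\label{eq:ex}
\psi(x_1,x_2)\geq-c\,x_2^2\quad\text{near the origin.}
\end{equation}

\textbf{Case 1}. Let $\psi=0$. The plant has relative degree two, and its zero dynamics $\dot x_1=-x_1+x_1^3$ escape to infinity in finite time from $|x_1|>1$. The internal dynamics are not input-to-state stable, so the global results of \cite{SPV22a} do not apply. By Theorem \ref{thm:global}, the plant can be globally robustly stabilized for every $\gamma$.

\textbf{Case 2}. Let $\psi=x_1^2-x_2^2$. The plant has no relative degree at the origin, and $L_gh$ takes both signs in every neighbourhood of it. Condition (\ref{eq:ex}) holds. The plant is locally state feedback equivalent to an NI system and can be globally robustly stabilized for every $\gamma$.

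\textbf{Case 3}. Let $\psi=x_1x_2$. At every equilibrium, the linearization is the same as in Case 1. However, (\ref{eq:ex}) fails along $x_2=-x_1^2$, $x_1>0$. By Theorem \ref{thm:main}, no regular controller of any order is uniformly stabilizing over $\mc L_\gamma$, however small $\gamma$ is.

\section{CONCLUSION AND FUTURE WORK}\label{sec:con}
Under Assumptions \ref{as:1} and \ref{as:2}, the test C1--C3 decides both local NI state feedback equivalence and uniform stabilizability by regular controllers. Among such controllers, dynamics do not enlarge the set of stabilizable plants. Neither does restricting the uncertainty to linear systems of small DC gain. With switching, the only additional condition for global stabilization is asymptotic controllability.

Several cases are not covered. Zeros on the imaginary axis, which \cite{SPV21,SPV22b} allow for their classes of plants, are excluded here. Remark \ref{rem:sector} shows that multivariable plants without the sector condition need a different test. The necessity results do not apply to discontinuous feedback, such as sliding mode control. Finally, we have not determined when the switching controller of Theorem \ref{thm:global} can be replaced by a single smooth one.

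\end{document}
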